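\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\bbZ{{\mathbb Z}}
\def\bbR{{\mathbb R}}
\def\bbQ{{\mathbb Q}}
\def\bbC{{\mathbb C}}
\def\bbE{{\mathbb E}}
\def\id{{\rm Id}}
\def\cov{{\rm Cov}}
\def\bK{{\bf K}}
\def\one{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Long Range Order in Determinantal Random Point Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study determinantal random point fields whose kernel is translation invariant but need not be Hermitian. On $\bbZ^d$, for an arbitrary scalar or matrix valued kernel of this kind, we prove that mixing implies mixing of every multiplicity, and we describe the fields that are not mixing. For an irreducible kernel, such a field is governed by a hidden determinantal field of bits. Each orbit of bits is either periodic or sampled from a process on a one-dimensional Lie group. Both cases occur, and they include examples with pure point and with singular continuous spectrum. On $\bbZ$, every ergodic field with a translation invariant kernel is mixing of every multiplicity up to a finite period. On $\bbR^d$ we treat bounded kernels $K(x-y)$ that are continuous off the origin and uniformly continuous at infinity. The field is then mixing of every multiplicity, or a mixture of two such fields. The main tool is a de Finetti theorem for determinantal fields.
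\end{abstract}

\section{Definitions and Main Results}

Let $E$ be a countable one-particle space. We describe a configuration by its occupation numbers $\xi=(\xi_x)\in\{0,1\}^E$, and write $\xi_S=\prod_{x\in S}\xi_x$ for finite $S\subset E$. A kernel is any function $K:E\times E\to\bbC$, and $K_S$ is its restriction to $S\times S$.

\begin{definition}
A probability measure $P$ on $\{0,1\}^E$ is a determinantal random point field with kernel $K$ if $\bbE\,\xi_S=\det K_S$ for all finite $S$. On $\bbR^d$ the same determinants are required to be the correlation functions.
\end{definition}

No symmetry, boundedness or decay of $K$ is assumed on the lattice. Draw an arrow $x\to y$ when $x\ne y$ and $K(x,y)\ne0$. A {\it cycle} is a closed directed path without repeated sites. The {\it components} of $K$ are the strongly connected components of this graph, and $K$ is {\it irreducible} if there is only one. The restrictions of $\xi$ to different components are independent.

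Now let $E=\bbZ^d\times\{1,\dots,m\}$, and let $K$ be translation invariant: $K(x+n,y+n)=K(x,y)$ for $n\in\bbZ^d$. If $m=1$ we write $K(x,y)=K(x-y)$. Translations act on $L^2(P)$ by unitary operators $T^n$, with $T^n\xi_S=\xi_{S+n}$. The field is {\it mixing of multiplicity} $r$ if, for all bounded $f_0,\dots,f_r$,
\[
\bbE\prod_{j=0}^rT^{n_j}f_j\longrightarrow\prod_{j=0}^r\bbE f_j\qquad\text{as }\min_{i\ne j}|n_i-n_j|\to\infty .
\]
By mixing we mean mixing of multiplicity 1.

Soshnikov ([So], Theorem 7) proved that translation invariant determinantal fields are ergodic, are mixing of every multiplicity, and have absolutely continuous spectrum. His proof is for Hermitian kernels, since it uses $0\le\hat K\le1$ and the Riemann--Lebesgue lemma. Such fields are now known to be Bernoulli ([LySt], [ST], [O]).

Non-Hermitian kernels, which are mentioned in Remark 1 of [So], have since turned out to be common. They describe renewal processes [B], one-dependent processes on $\bbZ$ [BDF] and dimer models [KOS]. As far as we know, their ergodic properties have been obtained model by model, while general results such as [Ly] and [P] concern existence and constructions. There is no Fourier transform to start from, because the kernel need not decay even when the field is mixing. We show in \S2 that each of the three conclusions of Soshnikov's theorem can fail. Our purpose is to determine all the ways in which mixing can fail.

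\begin{definition}
A stationary field $(h_n)_{n\in\bbZ^d}$ with values in $\{0,1\}$ is {\it periodic} if $h_n=h_0$ a.s.\ for some $n\ne0$. It is {\it of line type} if $\bbZ^d$ can be embedded as a dense subgroup in an abelian Lie group $G$ with identity component $\bbR$ or $\bbR/\bbZ$, in such a way that $h$ extends to a field on $G$ that is continuous in probability.
\end{definition}

\begin{definition}
A {\it skeleton} of $P$ consists of a partition of $E$ into classes $\alpha$, a determinantal field $(h_\alpha)$ on the set of classes with no $h_\alpha$ a.s.\ constant, and two different determinantal fields $P^0_\alpha,P^1_\alpha$ on each class. We require that these data be invariant under translations, that
\begin{equation}\label{skel}
P=\bbE\bigotimes_\alpha P_\alpha^{h_\alpha},
\end{equation}
and that for each $\alpha$ the field $(h_{\alpha+n})_{n\in\bbZ^d}$ be periodic or of line type.
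\end{definition}

We call the $h_\alpha$ {\it bits}. By \eqref{skel}, the classes are independent given the bits, and each class depends on one bit only.

\begin{theorem}\label{T1}
Let $P$ be a determinantal field on $\bbZ^d\times\{1,\dots,m\}$ with a translation invariant kernel $K$.
\begin{enumerate}
\item[a)] If $P$ is mixing, it is mixing of every multiplicity. For $m=1$ this happens if and only if $K(n)K(-n)\to0$ as $|n|\to\infty$.
\item[b)] Let $K$ be irreducible. Then $P$ fails to be mixing if and only if it has a skeleton.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $P$ be an ergodic determinantal field on $\bbZ\times\{1,\dots,m\}$ with a translation invariant kernel. Then for some $\ell\ge1$, $P$ is a finite mixture of $T^\ell$-invariant determinantal fields, each of which is mixing of every multiplicity under $T^\ell$. In particular, if $T^\ell$ is ergodic for every $\ell\ge1$, then $P$ is mixing of every multiplicity.
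\end{theorem}

\begin{theorem}\label{T3}
Let $P$ be a determinantal field on $\bbR^d$ with kernel $K(x-y)$, where $K$ is bounded, continuous on $\bbR^d\setminus\{0\}$ and uniformly continuous on $\{|x|\ge1\}$. Then either $P$ is mixing of every multiplicity, or it is a mixture of two translation invariant determinantal fields with this property.
\end{theorem}

\begin{remark}
A field with a reducible kernel is mixing if and only if each infinite component is mixing under the translations that preserve it (see \S4). So Theorem \ref{T1}b) applies to every translation invariant kernel, component by component. For $m=1$ the classes of a skeleton are the cosets of a subgroup. If this subgroup is trivial, $\xi$ is obtained from $h$ by independent errors at each site.
\end{remark}

\begin{remark}
For general stationary fields on $\bbZ^2$, mixing does not imply mixing of multiplicity 2 [Le]. For renewal processes, Theorem \ref{T2} is a form of the renewal theorem of Erd\H os, Feller and Pollard [EFP].
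\end{remark}

\begin{remark}
We do not prove that the spectrum of a mixing field is absolutely continuous, and we do not know whether it is. We also do not treat general measurable kernels on $\bbR^d$, or stationary fields that have no translation invariant kernel.
\end{remark}

Section 2 contains examples. In \S3 we prove the de Finetti theorem. In \S4 we apply it to distant translates of a field and obtain the skeleton. In \S5 we show that almost periods of a determinantal field can be ordered, which produces the line type, and we prove Theorem \ref{T2}. Theorem \ref{T3} is proved in \S6.

\section{Examples}

\subsection{Renewal Processes}

Consider a stationary renewal process on $\bbZ$ or $\bbR$ with density $a$ and renewal density $u$, and put $u(t)=0$ for $t\le0$. It is determinantal with kernel $K(x,y)=a-u(y-x)$, see [B]. Indeed, for $x_1<\dots<x_n$, subtracting the last row from the others gives the determinant $a\prod_iu(x_{i+1}-x_i)$. This kernel never decays.

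If the spacings lie in $\ell\bbZ$ with $\ell>1$, the field on $\bbZ$ is not mixing. It has a periodic skeleton, whose bits show which residue class is occupied. The kernel $pa-u(y-x)$, $0<p<1$, gives a mixture of the renewal process and the empty configuration. So the second case of Theorem \ref{T3} occurs.

\subsection{Random Arcs and Pure Point Spectrum}

Let $U,U'$ be independent uniform points of $\bbR/\bbZ$, and let $h$ be the indicator of the arc that runs from $U$ to $U'$ in the positive direction. If $n$ points cut the circle into gaps $w_1,\dots,w_n$, the arc contains all of them with probability $\frac12\sum w_j^2$. We claim that
\begin{equation}\label{arc}
\det\Bigl(\tfrac12-\{x_i-x_j\}\Bigr)_{1\le i,j\le n}=\tfrac12\sum_jw_j^2,
\end{equation}
where $\{\cdot\}$ is the fractional part.

Let $0\le x_1<\dots<x_n<1$, $x_0=x_n-1$ and $w_j=x_j-x_{j-1}$. Row $i$ minus row $i+1$ equals $w_{i+1}(1,\dots,1)-e_{i+1}$. These $n-1$ differences annihilate the vector $w$, and followed by the row $(1,\dots,1)$ they have determinant 1. Hence the determinant in \eqref{arc} is the last row applied to $w$, which is $\sum_jw_j(\frac12-x_n+x_j)=\frac12\sum_jw_j^2$.

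Thus for irrational $\theta$ the field $\xi_n=h(n\theta)$ on $\bbZ$ is determinantal with kernel
\[
K(n)=\tfrac12-\{n\theta\}.
\]
It is of line type and has pure point spectrum. Its density is the length of the arc, so it is not ergodic, in agreement with Theorem \ref{T2}. The Poisson field on $\bbR$ with random intensity $h(x\bmod1)$ has kernel $\frac12-\{x-y\}$. This shows that continuity cannot be dropped from Theorem \ref{T3}.

\subsection{Singular Continuous Spectrum}

Let $h(t)$, $t\in\bbR$, be the stationary Markov chain that at rate 1 replaces its value by an independent Bernoulli$(p)$ variable, where $0<p<1$, and let $q=1-p$. Put $M(t)=pe^{-|t|/2}$ for $t\le0$ and $M(t)=-qe^{-|t|/2}$ for $t>0$. For $t_1<\dots<t_n$, subtract $e^{-(t_2-t_1)/2}$ times the second row from the first and use induction. This gives
\[
\det\bigl(M(t_i-t_j)\bigr)=p\prod_i\bigl(p+qe^{-(t_{i+1}-t_i)}\bigr)=\bbE\prod_ih(t_i).
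\]
For irrational $\theta$ the field $\xi_n=h(n_1+\theta n_2)$ on $\bbZ^2$ therefore has the kernel $M(n_1+\theta n_2)$. It is of line type, and every $T^n$ with $n\ne0$ is ergodic. So the last assertion of Theorem \ref{T2} fails for $d=2$. The spectral measure of $\xi_0-p$ is proportional to the image of the Cauchy distribution under $\lambda\mapsto(\lambda,\theta\lambda)$, and is singular continuous.

\section{Exchangeable Determinantal Fields}

For a finitely supported function $z$, viewed as a diagonal matrix, we have $\det(\id+zK)=\sum_Sz^S\det K_S$, where $z^S=\prod_{x\in S}z_x$. The coefficient of $z^S$ in the logarithm of this polynomial is the cluster function
\begin{equation}\label{cluster}
\kappa(S)=(-1)^{|S|-1}\sum_{\text{cyclic }\sigma}\ \prod_{x\in S}K(x,\sigma x),
\end{equation}
see [So], (4.9). For a determinantal field it is the joint cumulant of the $\xi_x$, $x\in S$. The next lemma is essentially known (see [HL] for a) and [LS] for b)), but we include its short proof.

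\begin{lemma}\label{L1}
a) Let $K$ be any kernel on $E_1\sqcup E_2$. Then $\det K_S=\det K_{S\cap E_1}\det K_{S\cap E_2}$ for all $S$ if and only if no cycle meets both $E_1$ and $E_2$.

b) There are constants $C_n$ such that, for the kernel of any determinantal field on a countable set, the product of the entries along a closed walk of length $n$ has modulus at most $C_n$.
\end{lemma}

\begin{proof}
a) The ``if'' part follows by expanding the determinant. Conversely, if the minors factorize, then $\kappa(S)=0$ whenever $S$ meets both parts. Take a shortest cycle meeting both parts, let $S$ be its set of sites, and cut it into maximal runs lying in one part. Any further arrow between sites of $S$ closes a shorter cycle, so it must point backwards within one run. Hence our cycle is the only one through all of $S$, and $\kappa(S)\ne0$.

b) A closed walk splits into cycles and loops, so it is enough to bound these in $n\times n$ kernels. Let $\zeta$ be the largest geometric mean of the moduli of the entries along a cycle or loop. Suppose that $\zeta\to\infty$ along a sequence of kernels. Let $D(x)$ be the largest modulus of a product of entries of $K/\zeta$ along a walk starting at $x$, the empty walk included. The entries of $D^{-1}KD/\zeta$ have modulus at most 1. A limit point of these matrices has a cycle, and all its principal minors vanish. But the minor on a shortest cycle is not zero.
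\end{proof}

Let $F$ be countable, and let $K,B,C$ be kernels on $F$. Define a kernel on $\bbZ\times F$ by
\[
\bK\bigl((k,x),(l,y)\bigr)=\begin{cases}B(x,y),&k<l,\\ K(x,y),&k=l,\\ C(x,y),&k>l.\end{cases}
\]
We call $\{k\}\times F$ the $k$-th layer. Assume that there are real random variables $\rho(S)$, indexed by finite $S\subset F$, with finite moments and $\rho(\emptyset)=1$, such that
\begin{equation}\label{exch}
\bbE\prod_{k=1}^n\rho(S_k)=\det\bK_{\bigcup_k\{k\}\times S_k}\qquad\text{for all }n\text{ and }S_1,\dots,S_n.
\end{equation}
This holds when $\bK$ defines a field whose layers are conditionally independent and identically distributed. The $\rho(S)$ are then the conditional correlation functions of one layer.

\begin{lemma}\label{L2}
If some $\rho(S)$ is not constant, then $\bK$ has a component of the form $\bbZ\times F_1$.
\end{lemma}

\begin{proof}
The minors on layers 1 and 2 do not factorize, so by Lemma \ref{L1}a) some component meets both layers. By the same lemma the components are determined by the principal minors. By \eqref{exch} these are invariant under finite permutations of the layers. Our component is therefore preserved by the permutations that fix 1 and by those that fix 2. Together they generate all finite permutations.
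\end{proof}

\begin{theorem}\label{T4}
Assume \eqref{exch}, and let $\bK$ be irreducible. Put $K'=K-C$ and $J=C-B$. Then there are a partition of $F$ into classes, numbers $f_x,g_x$, a kernel $M$ on the set of classes, and non-constant random variables $h_\alpha\in\{0,1\}$ with the following properties. Here $\alpha(x)$ denotes the class of $x$.
\begin{enumerate}
\item[a)] $C(x,y)=f_xM(\alpha(x),\alpha(y))g_y$. If $\alpha(x)=\alpha(y)$ then $J(x,y)=f_xg_y$. Otherwise $J(x,y)=K'(x,y)=0$.
\item[b)] The field $(h_\alpha)$ is determinantal with kernel $M$.
\item[c)] Almost surely
\begin{equation}\label{cond}
\rho(S)=\det\bigl(K'(x,y)+h_{\alpha(x)}J(x,y)\bigr)_{x,y\in S}.
\end{equation}
For each $\alpha$ there is $S\subset\alpha$ such that $h_\alpha$ is an affine function of $\rho(S)$.
\end{enumerate}
\end{theorem}

When $F$ is a single site, this says that the field is a mixture of two Bernoulli fields. The matrices arising in that case, whose principal minors depend only on their size, are studied in [HO].

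\begin{proof}[Proof of Theorem \ref{T4}]
{\it Step 1. A product formula.} Give the finitely supported matrices on $F$ the product $R*R'=RJR'$, and adjoin a unit $\one$. Put
\[
\varphi(\one+R)=\det(\id+RC),\quad D(z)=\det(\id+zK'),\quad R(z)=(\id+zK')^{-1}z .
\]
Let $Z$ be the diagonal matrix equal to $z_k$ on layer $k$. Then
\begin{equation}\label{prod}
\det(\id+Z\bK)=\prod_kD(z_k)\cdot\varphi\Bigl(\prod_k\bigl(\one+R(z_k)\bigr)\Bigr),
\end{equation}
where the $*$-product is taken in increasing order of $k$. This is the usual transfer matrix formula for semiseparable kernels (cf.\ [GK]).

We need it with one extra site $\star$, placed between layers 0 and 1. Given finitely supported vectors $u,v$, put $U_\star=u$, $V_\star=v$, $K'_\star=0$. For the layers put $U_k=V_k=\id$ and $K'_k=K'$. The enlarged kernel has blocks
\[
V_k^TCU_l+\bigl(\delta_{kl}K'_k-1_{k<l}V_k^TJU_l\bigr).
\]
Call the part in parentheses $\Theta$. It is block triangular, so $\det(\id+Z\Theta)=\prod D(z_k)$. The remaining factor of the determinant is $\det(\id+QC)$, where
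\[
Q=\sum_{k,l}U_k\bigl[(\id+Z\Theta)^{-1}Z\bigr]_{kl}V_l^T=\sum_{j\ge1}\ \sum_{k_1<\dots<k_j}R_{k_1}JR_{k_2}\cdots JR_{k_j}.
\]
Here $R_k=R(z_k)$ and $R_\star=suv^T$, with $s$ the variable of the new site. This proves \eqref{prod}, and shows that the new site inserts the factor $\one+suv^T$.

Call a column $u$ {\it null} if $Bu=Cu=0$, and a row $v^T$ null if $v^TB=v^TC=0$. Call a matrix null if it is a sum of terms $uv^T$ with $u$ or $v^T$ null. The null matrices form an ideal, and adding one does not change $\varphi$. We write $\equiv$ for equality modulo null vectors or matrices.

\medskip
{\it Step 2. Factors of rank one.} Put $\Phi(z)=\sum_S\rho(S)z^S$ and $\chi(z)=\Phi(z)/D(z)$. By \eqref{exch} and \eqref{prod},
\begin{equation}\label{words}
\varphi\Bigl(\prod_i\bigl(\one+R(z_i)\bigr)^{n_i}\Bigr)=\bbE\prod_i\chi(z_i)^{n_i}
\end{equation}
for all integers $n_i\ge0$. In particular, for real $z$ near 0 the moments of $\Phi(z)$ grow at most exponentially. So all the $\rho(S)$ are bounded.

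For each finite $S\subset F$ fix a polydisc around 0 in $\bbC^S$ on which $D(z)\ne0$, $\one+R(z)$ is invertible, and $|\Phi(z)-1|\le\frac12$ a.s. We call its points {\it small}. The Taylor coefficients of both sides of \eqref{words} are polynomials in the $n_i$. Hence for small $z_i$ the identity holds for negative $n_i$ as well.

Let $z\in\bbR^S$ be small and $x\in S$. Put
\[
a_x(z)=(\id+zK')^{-1}e_x,\qquad b_x(z)^T=e_x^T(\id+K'z)^{-1},\qquad\gamma=\partial_{z_x}\log D(z).
\]
The two vectors are supported in $S$. The resolvent identity gives
\[
R(z+te_x)=R(z)+s\,a_x(z)b_x(z)^T,\qquad s=t/(1+t\gamma).
\]
Since $\Phi$ and $D$ are affine in $z_x$, we obtain
\begin{equation}\label{step}
\one+R(z+te_x)=(\one+R(z))*(\one+sX),\qquad\chi(z+te_x)=\chi(z)(1+sY).
\end{equation}
Here $X=(\one+R(z))^{-1}*a_x(z)b_x(z)^T$ has rank at most one, and $Y=\partial_{z_x}\log\Phi(z)-\gamma$ is a bounded real random variable plus a constant.

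Let $\mathcal G$ be the semigroup generated by all the pairs $(\one+sX,1+sY)$, $s\in\bbC$. Then
\begin{equation}\label{pairs}
\varphi(A)=\bbE\chi\qquad\text{for all }(A,\chi)\in\mathcal G .
\end{equation}
Indeed, by \eqref{words} this holds when each $s$ comes from a small real $t$, and both sides are polynomials in the parameters $s$. Changing one coordinate at a time in \eqref{step} shows that $\mathcal G$ contains $(\one+R(z),\chi(z))$ for every small real $z$.

The second components of the pairs in $\mathcal G$ span an algebra closed under complex conjugation. Multiplying by arbitrary pairs and using \eqref{pairs}, we conclude that
\begin{equation}\label{unique}
(A,\chi),(A',\chi')\in\mathcal G\text{ and }A\equiv A'\quad\Longrightarrow\quad\chi=\chi'\text{ a.s.}
\end{equation}
Since $X$ has rank at most one, $X*X=\lambda X$ for some number $\lambda$. Apply \eqref{unique} to the identity $(\one+X)*(\one+X)=\one+(2+\lambda)X$. It gives $Y^2=\lambda Y$, so $Y\in\{0,\lambda\}$ a.s.

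\medskip
{\it Step 3. A criterion for being null.} Suppose that for some constant $c$
\begin{equation}\label{invis}
\varphi\bigl(A*(\one+suv^T)*A'\bigr)=(1+sc)\,\varphi(A*A')
\end{equation}
for all $s$ and all first components $A,A'$ of pairs in $\mathcal G$. We claim that $uv^T$ is null. By Step 1, the minors of the enlarged kernel factorize between $\{\star\}$ and $\bbZ\times F$. By Lemma \ref{L1}a), no cycle passes through $\star$. If neither $u$ nor $v^T$ were null, $\star$ would have both an incoming and an outgoing arrow. The irreducibility of $\bK$ would then give such a cycle.

In particular, $X$ is null whenever $Y$ is constant. So if $X$ is not null, then $\lambda\ne0$, $\Pi=X/\lambda$ is an idempotent, and $h=Y/\lambda$ is a non-constant variable with values in $\{0,1\}$.

\medskip
{\it Step 4. The idempotents are equal or orthogonal.} Let $(\Pi,h)$ and $(\Pi',h')$ be two such pairs, with $\Pi=uv^T$ and $\Pi'=u'v'^T$. Put $A_t=\one+(t-1)\Pi$, so that $(A_t,t^h)\in\mathcal G$. Then $\mathcal G$ contains $(\one+sA_t*\Pi'*A_{1/t},\,1+sh')$, and
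\[
A_t*\Pi'*A_{1/t}=t\,\Pi*\Pi'*(\one-\Pi)+t^{-1}(\one-\Pi)*\Pi'*\Pi+\text{(terms without $t$)}.
\]
Replace $s$ by $s/t$ and let $t\to\infty$, or replace $s$ by $st$ and let $t\to0$. By \eqref{pairs}, both $\Pi*\Pi'*(\one-\Pi)$ and $(\one-\Pi)*\Pi'*\Pi$ satisfy \eqref{invis} with $c=0$, and so they are null. With $c_1=v^TJu'$ and $c_2=v'^TJu$ this reads
\[
c_1\,u(v'-c_2v)^T\equiv0,\qquad c_2\,(u'-c_1u)v^T\equiv0 .
\]
None of the four vectors is null. Hence either $c_1=c_2=0$, or $v'\equiv c_2v$ and $u'\equiv c_1u$. In the second case $\Pi'\equiv\Pi$, and $h'=h$ by \eqref{unique}.

List the distinct idempotents, modulo null matrices, as $\Pi_\alpha=u_\alpha v_\alpha^T$, with variables $h_\alpha$. Then $v_\alpha^TJu_\beta=\delta_{\alpha\beta}$. Put $M(\alpha,\beta)=v_\alpha^TCu_\beta$. For finitely supported $s=(s_\alpha)$, \eqref{pairs} gives
\[
\bbE\prod_\alpha(1+s_\alpha h_\alpha)=\varphi\Bigl(\one+\sum_\alpha s_\alpha\Pi_\alpha\Bigr)=\det(\id+sM).
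\]
This proves b).

\medskip
{\it Step 5. The classes.} For small real $z$, the matrix $R(z)$ is a linear combination of the $\Pi_\alpha$ modulo null matrices. Hence $a_x(z)b_x(z)^T=(\one+R(z))*X$ is either null or, modulo null matrices, a multiple of a single $\Pi_\alpha$. Furthermore,
\begin{equation}\label{deriv}
\partial_{z_w}a_x(z)=-\bigl[K'(\id+zK')^{-1}\bigr](w,x)\;a_w(z),
\end{equation}
and the entry in brackets equals $K'(w,x)$ at $z=0$.

Let $F_0$ be the set of $x$ such that $a_x(z)$ is null for all small $z$. If $x\in F_0$, then $Be_x=Ce_x=0$. By \eqref{deriv} and analyticity, $K'(w,x)\ne0$ then implies $w\in F_0$. So no arrow of $\bK$ enters $\{0\}\times F_0$ from outside, and $F_0$ is empty. In the same way no $b_x^T$ is identically null.

Thus for large $S$ both $a_x(z)$ and $b_x(z)^T$ are non-null on a dense set of small $z\in\bbR^S$. Modulo null vectors the $u_\alpha$ are linearly independent, so the analytic map $a_x$ takes values in finitely many of the lines $\bbC u_\alpha$. It therefore takes values in just one of them. We obtain a unique $\alpha(x)$ such that, modulo null vectors, $a_x(z)\in\bbC u_{\alpha(x)}$ and $b_x(z)\in\bbC v_{\alpha(x)}$ for all small $z$. Every $\alpha$ occurs, because $\Pi_\alpha$ came from some $x$ and $z$.

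By \eqref{deriv}, $K'(w,x)\ne0$ implies $\alpha(w)=\alpha(x)$. Setting $z=0$ gives $e_x\equiv g_xu_{\alpha(x)}$ and $e_x^T\equiv f_xv_{\alpha(x)}^T$ for some numbers $f_x,g_x$. This proves a).

Finally, $R(z)\equiv\sum_\alpha r_\alpha\Pi_\alpha$ with $r_\alpha=\sum_{x,y\in\alpha}g_xR(z)(x,y)f_y$. By \eqref{unique},
\[
\Phi(z)=D(z)\prod_\alpha(1+r_\alpha h_\alpha).
\]
The formula for the determinant of a rank one perturbation, applied in each class, turns this into \eqref{cond}. For suitable $z$ and $x\in\alpha$ the variable $\partial_{z_x}\log\Phi(z)$ is not constant. So some $\rho(S)$ with $S\subset\alpha$ is a non-constant function of $h_\alpha$. This proves c).
\end{proof}

\begin{remark}\label{Rsym}
The construction respects symmetries. Suppose that a group of translations of $F$ preserves $K,B,C$, and that $\rho(S+n)=T^n\rho(S)$ for a measure preserving action $T$. Then the translations permute the classes, and $h_{\alpha+n}=T^nh_\alpha$. If no $n\ne0$ fixes $\alpha$, we may take $u_{\alpha+n},v_{\alpha+n}$ to be the translates of $u_\alpha,v_\alpha$. Then $M$ is translation invariant on the orbit of $\alpha$.
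\end{remark}

\section{Mixing Properties on the Lattice}

In this section $E=\bbZ^d\times\{1,\dots,m\}$ and $K$ is translation invariant. The monomials $\xi_S$ span a dense subspace of each $L^p$, $p<\infty$. So $P$ is mixing of every multiplicity if and only if
\begin{equation}\label{mix}
\kappa\Bigl(\bigcup_{j=0}^r(S_j+n_k^j)\Bigr)\longrightarrow0\qquad(k\to\infty)
\end{equation}
whenever $r\ge1$, the $S_j$ are finite and non-empty, $n^0_k=0$, and $|n_k^i-n_k^j|\to\infty$ for $i\ne j$. Mixing is the case $r=1$.

The cluster function in \eqref{mix} vanishes unless all its sites lie in one component. If they do so for both $k$ and $l$, then each $n_k^j-n_l^j$ preserves that component. The translations preserving a component form a group isomorphic to some $\bbZ^{d'}$, which has at most $m$ orbits on the component. Hence \eqref{mix} holds for $P$ if and only if it holds for every infinite component under its own translations. We may therefore assume that $K$ is irreducible.

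The next lemma is a determinantal version of Aldous' subsequence principle [A], by which a sparse subsequence is asymptotically exchangeable.

\begin{lemma}\label{L3}
Let $K$ be irreducible, and suppose that \eqref{mix} fails. Put $F=E\times\{1,\dots,r\}$ and $\iota_k(x,j)=x+n_k^j$. Along a subsequence the weak limits $\rho(S)=\lim_k\xi_{\iota_kS}$ exist in $L^2(P)$ for all finite $S\subset F$, and not all of them are constant. They satisfy \eqref{exch} for some translation invariant kernels $K^\sharp,B,C$ on $F$, where $K^\sharp$ coincides with $K$ on each copy $E\times\{j\}$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the cluster function in \eqref{mix} stays away from 0 and the weak limits exist. If all $\rho(S)$ were constant, the joint moments would factorize in the limit between $S_0$ and the other sites. The cluster function would then tend to 0.

By \eqref{cluster}, along a further subsequence there is a cycle through all these sites, in a fixed order, whose product stays away from 0. Start this cycle at a site $o\in S_0$. Let $t_k^j$ be the product of its entries up to its first site in $S_j+n_k^j$, and let $\tilde t_k^j$ be the product of the remaining entries. We claim that for fixed $(x,i),(y,j)\in F$ the numbers
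\begin{equation}\label{gauge}
t_k^i\,K(x+n_k^i,\,y+n_l^j)/t_l^j
\end{equation}
are bounded in $k$ and $l$.

To see this, follow the $k$-th cycle from $o$ to $S_i+n_k^i$, and go on to $x+n_k^i$ along the translate of a fixed path. Step to $y+n_l^j$, and join the $l$-th cycle at its first site in $S_j+n_l^j$ along the translate of another fixed path. Then return to $o$. The two paths exist because $K$ is irreducible. This closed walk has fixed length, so Lemma \ref{L1}b) bounds $t_k^iK(x+n_k^i,y+n_l^j)\tilde t_l^j$. Since $t_l^j\tilde t_l^j$ stays away from 0, the claim follows.

By a diagonal argument we may assume that \eqref{gauge} has a limit $K^\sharp$ as $k=l\to\infty$, an iterated limit $B=\lim_k\lim_l$, and an iterated limit $C=\lim_l\lim_k$. The factors $t_k^j$ do not change principal minors. Now consider
\[
\bbE\prod_{a=1}^n\xi_{\iota_{k_a}S_a}=\det K_{\bigcup_a\iota_{k_a}S_a},
\]
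where $S_1,\dots,S_n$ are arbitrary finite subsets of $F$. Let $k_n\to\infty$, then $k_{n-1}\to\infty$, and so on. The limit is \eqref{exch}.
\end{proof}

\begin{lemma}\label{L4}
Let $K$ be irreducible, let $|n_k|\to\infty$, and let $T^{n_k}$ converge weakly to an operator $V$ other than $f\mapsto\bbE f$. Then Theorem \ref{T4} applies with $F=E$ and $\rho(S)=V\xi_S$. The bits are functions of $\xi$, and $h_{\alpha+n}=T^nh_\alpha$. If $m=1$, then $J(0)\ne0$.
\end{lemma}

\begin{proof}
Here \eqref{mix} fails with $r=1$, so Lemma \ref{L3} applies. Each layer is strongly connected, so $\bK$ is irreducible by Lemma \ref{L2}. Remark \ref{Rsym} gives the rule for translations. Irreducibility also gives $C\ne0$. If $m=1$, every row and column of the translation invariant kernel $C$ is then non-zero. By Theorem \ref{T4}a) no $f_x$ or $g_x$ vanishes, and $J(0)=f_xg_x\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
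a) Suppose that \eqref{mix} fails for some $r$. We show that $P$ is not mixing. By Lemmas \ref{L3} and \ref{L2}, Theorem \ref{T4} applies to a set $F_1\subset F$. This set is a union of copies $E\times\{j\}$, because each copy is strongly connected. Fix one of them.

If this copy lies in a single class $\alpha$, then $h_\alpha$ is a non-constant invariant function, and $P$ is not even ergodic. Otherwise the copy contains sites $x,y$ of different classes with $K(x,y)\ne0$. By Theorem \ref{T4}a), $B(x,y)=C(x,y)=K(x,y)$. So the copies number $j$ in layers 1 and 2 are joined by arrows in both directions, and some cycle in their union meets both. By Lemma \ref{L1}a) and \eqref{exch}, some $\rho(S)$ with $S\subset E\times\{j\}$ is not constant. It is a weak limit of distant translates of one monomial, so $P$ is not mixing.

Now let $m=1$. We have $\cov(\xi_0,\xi_n)=-K(n)K(-n)$ for $n\ne0$, and this tends to 0 if $P$ is mixing. If $P$ is not mixing, then Lemma \ref{L4} and \eqref{cond} show that $V\xi_0=K'(0)+J(0)h_{\alpha(0)}$ is not constant. Hence $\lim_k\lim_l\cov(\xi_{n_k},\xi_{n_l})={\rm Var}(V\xi_0)>0$.

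\medskip
b) Suppose that $P$ is not mixing, and apply Lemma \ref{L4}. The operator $V$ preserves positivity, constants and expectations. So the $\rho(S)$ are the correlation functions of a random probability measure with mean $P$. By \eqref{cond} this measure is $\bigotimes_\alpha P_\alpha^{h_\alpha}$, where $P_\alpha^\varepsilon$ has kernel $K'+\varepsilon J$ on $\alpha$. By Theorem \ref{T4}c), $P^0_\alpha\ne P^1_\alpha$.

It remains to study the field $(h_{\alpha+n})_n$ when it is not periodic. Then no $n\ne0$ fixes $\alpha$, and by Remark \ref{Rsym} this field has a translation invariant kernel. Choose an affine function $f$ of some $\xi_S$, $S\subset\alpha$, with $Vf=h_\alpha$. By \eqref{skel},
\[
\bbE(f\cdot T^nf)=\bbE(h_\alpha\cdot T^nh_\alpha)\qquad\text{for }n\ne0 .
\]
So the spectral measures $\sigma_f$ of $f$ and $\sigma_h$ of $h_\alpha$ differ by a multiple of Lebesgue measure on the torus.

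The functions $e^{in_k\cdot\lambda}$ converge weakly in $L^2(\sigma_f)$ to a function $v$, and $\sigma_h=|v|^2\sigma_f$. Hence $|v|=1$ a.e.\ for the singular part of $\sigma_f$. By the Riemann--Lebesgue lemma, $v=0$ a.e.\ for its absolutely continuous part. Thus $\sigma_h$ is the singular part of $\sigma_f$. Since $|v|=1$ there, the convergence is strong in $L^2(\sigma_h)$. So $T^{n_k}h_\alpha$ is a Cauchy sequence in $L^2(P)$, and
\[
\inf_{n\ne0}P(h_{\alpha+n}\ne h_\alpha)=0 .
\]
By Theorem \ref{T5}a) below, whose proof does not use this section, the field is of line type.

Conversely, let $P$ have a skeleton, and realize $\xi$ and $h$ jointly as in \eqref{skel}. Fix $\alpha$, and choose a function $f$ of $\xi$ on $\alpha$ with $\bbE(f\mid h)=h_\alpha$. In both cases of Definition 2 there are $n_k$ with $|n_k|\to\infty$ and $h_{\alpha+n_k}\to h_\alpha$ in probability. Then $\bbE(h_\alpha\,T^{n_k}f)\to\bbE h_\alpha$. Mixing of $\xi$ would give the limit $(\bbE h_\alpha)^2$, which is smaller.
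\end{proof}

\section{Determinantal Fields with Almost Periods}

\begin{theorem}\label{T5}
Let $h$ be a determinantal field on $\bbZ^d$ with kernel $M(x-y)$, and put $\delta(n)=P(h_n\ne h_0)$. Suppose that $\delta(n)>0$ for $n\ne0$ and that $\inf_{n\ne0}\delta(n)=0$.
\begin{enumerate}
\item[a)] The field $h$ is of line type.
\item[b)] If $d=1$, the orbit of $h_0$ is precompact in $L^2$, and $h$ is not ergodic.
\end{enumerate}
\end{theorem}

The function $\delta(x-y)$ is a translation invariant metric, and all diameters below refer to it. Put $p=M(0)\in(0,1)$ and $q=1-p$. For $x\ne y$,
\begin{equation}\label{two}
-M(x-y)M(y-x)=\cov(h_x,h_y)=pq-\tfrac12\delta(x-y).
\end{equation}

For distinct $x,y,z$ let $\tau(x,y,z)=M(x-y)M(y-z)M(z-x)$. The sum of $\tau(x,y,z)$ and $\tau(x,z,y)$ is the third cumulant of $h_x,h_y,h_z$. Their product is minus the product of the three covariances. Suppose that two of three Bernoulli$(p)$ variables coincide and have covariance $c$ with the third. Then this sum is $(q-p)c$ and this product is $-pqc^2$, so the two numbers are
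\begin{equation}\label{roots}
-pc\quad\text{and}\quad qc .
\end{equation}
By continuity, for a triple of small diameter one of them is close to $-p^2q$ and the other to $pq^2$. We call such a triple $(x,y,z)$ {\it positive} if ${\rm Re}\,\tau(x,y,z)<0$. Exactly one of its two cyclic orders is positive.

\begin{lemma}\label{L5}
There are $\delta_1\in(0,pq)$ and a non-decreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that the following holds. Let $x_1,\dots,x_4$ be distinct sites of diameter less than $\delta_1$, and let $(x_1,x_2,x_3)$ and $(x_1,x_3,x_4)$ be positive. Then
\begin{enumerate}
\item[a)] $(x_1,x_2,x_4)$ and $(x_2,x_3,x_4)$ are positive;
\item[b)] $\delta(x_1-x_2)\le\omega\bigl(\max\{\delta(x_1-x_3),\delta(x_2-x_4)\}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M_{ij}=M(x_i-x_j)$. After conjugating by a diagonal matrix we may prescribe any non-zero values of $M_{12},M_{13},M_{14}$. The other entries are then determined by the covariances and the numbers $\tau(x_1,x_i,x_j)$. This lets us pass to the limit along a sequence of counterexamples.

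a) Let the diameters tend to 0, and normalize $M_{1j}=p$. In the limit the four variables coincide, and $M_{j1}=-q$. For $i,j\ge2$, the entry $M_{ij}$ is $p$ if $(x_1,x_i,x_j)$ is positive and $-q$ otherwise. Thus $M_{23}=M_{34}=p$.

If $M_{24}=p$, then $\tau(x_2,x_3,x_4)=-p^2q$, and both assertions hold. Otherwise $M_{42}=p$ and $\tau(x_2,x_3,x_4)=p^3$. By \eqref{roots} this forces $p=q=\frac12$. The matrix is then $\frac12(\id+A)$, where $A$ is skew-symmetric with off-diagonal entries $\pm1$ and Pfaffian 3. Its determinant is $(1+6+9)/16=1$, whereas it must equal $p=\frac12$.

b) If this fails, then in the limit the first and third variables coincide, and so do the second and fourth. The covariance between the two pairs is $c=pqs^2$ with $0<s<1$. By \eqref{roots} every positive triple has $\tau=-pc$. So the limit matrix can be taken to be
\[
\begin{pmatrix}p&ps&p&ps\\-qs&p&ps&p\\-q&-qs&p&ps\\-qs&-q&-qs&p\end{pmatrix}.
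\]
Row 1 minus row 3 is $(1,s,0,0)$, and row 2 minus row 4 is $(0,1,s,0)$. Elimination gives the determinant $p^2+pqs^4$. But the probability that all four variables equal 1 is $p^2+c=p^2+pqs^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
a) {\it An order near the origin.} Fix $w\ne0$ with $\delta(w)<\delta_1/2$. Choose $0<\eta<\delta(w)/10$ with $\omega(2\eta)<\delta(w)/2$. Put $W=\{x:\delta(x)<\eta\}$ and $W'=\{x:\delta(x)<\eta/2\}$. For distinct $x,y\in W$ write $x\prec y$ if $(w,x,y)$ is positive. By Lemma \ref{L5}a) this is a total order on $W$, and $x\prec y\prec z$ implies that $(x,y,z)$ is positive.

The order is invariant under translations within $W$. Indeed, suppose that $x\prec y$ but $y+n\prec x+n$, and put $w'=w-n$. Then $(x,w',y)$ and $(x,y,w)$ are positive. Lemma \ref{L5}b) gives $\delta(x-w')\le\omega(2\eta)<\delta(w)/2$. This contradicts $\delta(x-w')\ge\delta(w)-3\eta$.

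If $x,y\in W'$ and $0\prec y\prec x$, then $0\prec y\prec x\prec x+y$. Lemma \ref{L5}b), applied to these four sites, gives
\begin{equation}\label{convex}
\delta(y)\le\omega(\delta(x)).
\end{equation}
For $x\succ0$ in $W'$ put $I(x)=\{y\in W':-x\prec y\prec x\}$. By \eqref{convex}, $I(x)$ lies in the closed ball of radius $\omega(\delta(x))$ around 0. By \eqref{convex} with the roles of $x$ and $y$ exchanged, $I(x)$ also contains a ball around 0. So the intervals $I(x)$ form a base of neighborhoods of 0. Choose $x_0\succ0$ such that $x_0$ and $I(x_0)$ lie in the ball of radius $\eta/20$. Sums of up to ten such elements then stay in $W'$.

{\it The Archimedean property.} For $0\prec x\preceq x_0$ let $H(x)$ be the set of $y$ all of whose multiples lie in $I(x)$. This is a subgroup of $\bbZ^d$, since $2ny,2ny'\in I(x)$ implies $n(y+y')\in I(x)$. If $0\prec y\in H(x)$, then $H(y)\subset H(x)$, and $H(y)$ contains no non-zero multiple of $y$. So $H(y)$ has smaller rank. After decreasing $x_0$ at most $d$ times, we may assume that $H(x_0)=\{0\}$.

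Let $\Gamma$ be the set of pairs $(k,y)$ with $k\in\bbZ$, $y\in I(x_0)$ and $y\succeq0$. Order it lexicographically. Add pairs coordinatewise, with a carry: when the second coordinate reaches $x_0$, subtract $x_0$ from it and add 1 to the first. Then $\Gamma$ is an ordered abelian group, and it is Archimedean because $H(x_0)=\{0\}$. By H\"older's theorem it is isomorphic, as an ordered group, to a subgroup of $\bbR$. This subgroup is dense, since $\inf_{n\ne0}\delta(n)=0$.

The homomorphism $(k,y)\mapsto kx_0+y$ maps the small intervals around 0 in $\Gamma$ onto the intervals $I(x)$. It therefore extends to a continuous homomorphism from $\bbR$ to the completion $G$ of $(\bbZ^d,\delta)$. The image of a closed interval around 0 is compact and contains some $I(x)$, so it is a neighborhood of 0 in $G$. Hence the homomorphism is open, and its image $G_0$ is an open subgroup isomorphic to $\bbR$ or $\bbR/\bbZ$. Since $\|h_x-h_y\|_2^2=\delta(x-y)$, the field extends continuously to $G$.

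\medskip
b) The subgroup $\bbZ\cap G_0=b\bbZ$ is dense in $G_0$. So $G_0$ is a circle, and $G\cong\bbR/\bbZ\times\bbZ/b\bbZ$ is compact. This proves the first assertion.

Suppose that $h$ is ergodic. The integers are equidistributed in $G$, so the Haar average of $h$ over $G$ equals $p$ a.s. For a large prime $N$ the element $g=(1/N,1)$ of $G$ has order $L=Nb$. Put $\zeta_j=h_{jg}$ and $\Sigma_N=\zeta_1+\dots+\zeta_L$. By continuity,
\begin{equation}\label{lln}
\Sigma_N/L\longrightarrow p\quad\text{in }L^2\text{ as }N\to\infty .
\end{equation}
We will show that $\zeta$ or $1-\zeta$ has a circulant kernel, and that this contradicts \eqref{lln}.

{\it A translation invariant kernel for $\zeta$.} Take integers $n_k$ converging to $g$ in $G$. Since $bg$ is close to 0, \eqref{two} shows that $M(bn_k)M(-bn_k)$ stays away from 0. Put $M_k(j)=t_k^jM(jn_k)$, where the number $t_k$ is chosen so that $M_k(b)=1$. Lemma \ref{L1}b), applied to the closed walk made of $b$ steps $j$ and $|j|$ steps $\mp b$, bounds $M_k(j)$. Along a subsequence $M_k$ converges to a translation invariant kernel $M_\infty$ of $\zeta$.

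The component of 0 for $M_\infty$ is $b'\bbZ$ with $b'\mid b$, and $\Sigma_N$ is a sum of $b'$ independent identically distributed variables. We keep only the sites in $b'\bbZ$ and relabel them, replacing $g,n_k,L$ by $b'g,b'n_k,L/b'$. Now $M_\infty$ is irreducible, and \eqref{lln} still holds. The multiples of $g$ still include the subgroup of order $N$ in $G_0$.

{\it A circulant kernel.} The non-zero integers $y_k=Ln_k$ tend to 0 in $G$, and we may assume that they all have the same sign in the order $\prec$. For each $j\ge1$ and large $k$, the triple $(0,y_k,(j+1)y_k)$ then has an orientation that does not depend on $j$. By \eqref{roots}, the product $M_\infty(-L)M_\infty(-jL)M_\infty((j+1)L)$ does not depend on $j$ either. Also $M_\infty(jL)M_\infty(-jL)=-pq$. So there is $\nu\ne0$ such that
\[
M_\infty(n+L)=\nu M_\infty(n)\qquad\text{for all }n\in L\bbZ\text{ with }|n|\ge2L .
\]

Apply Lemma \ref{L4} to $\zeta$ and the translations by $kL$, for which $V=\id$. By \eqref{gauge}, $B(L)=\nu B(0)$ and $C(L)=\nu C(0)$. Hence $J(L)=\nu J(0)\ne0$, so $x$ and $x+L$ lie in the same class, and $f_{x+L}=\nu f_x$. By \eqref{cond}, $\zeta_x$ is a non-constant affine function of the bit of its class. So the bits form the field $\zeta$ or $1-\zeta$. The variables $\zeta_1,\dots,\zeta_L$ are distinct, so the classes are exactly the residues modulo $L$.

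By Theorem \ref{T4}a), the kernel of the bits is diagonally conjugate to $C(x-y)/J(0)$, $1\le x,y\le L$, and $C(n+L)=\nu C(n)$ for all $n$. Fix an $L$-th root of $\nu$. The bits then have the circulant kernel
\[
A(x,y)=\nu^{-(x-y)/L}\,C(x-y)/J(0).
\]

{\it The contradiction.} Let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $A/L$, in order of decreasing modulus. A circulant matrix is normal, so
\begin{equation}\label{normal}
\sum_j|\lambda_j|^2=L^{-2}\sum_{x,y}|A(x,y)|^2\ge L^{-2}\sum_{x\ne y}|\cov(\zeta_x,\zeta_y)|\ge c>0 .
\end{equation}
Here $c$ does not depend on $N$, because sufficiently close points of $G_0$ have covariance at least $pq/2$.

On the other hand, $\prod_j(1+t\lambda_j)=\bbE(1+t/L)^\Sigma$, where $\Sigma$ is $\Sigma_N$ or $L-\Sigma_N$. This polynomial is bounded by $e^{|t|}$. Jensen's formula on the circle $|t|=j$ gives $|\lambda_j|\le e/j$. By \eqref{lln}, along a subsequence the polynomials converge locally uniformly to $e^{pt}$ or $e^{qt}$. These limits have no zeros, so $\lambda_1\to0$ by Hurwitz' theorem. By dominated convergence $\sum_j|\lambda_j|^2\to0$, which contradicts \eqref{normal}.
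\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first note that for $d=1$ weak mixing implies mixing of every multiplicity. Otherwise some infinite component is not mixing. By the proof of Theorem \ref{T1}b) and by Theorem \ref{T5}b), each of its bits is a non-constant function with a precompact orbit. This is impossible under weak mixing.

Now let $P$ be ergodic but not weakly mixing, and let $K$ be irreducible. Let $\mathcal K$ be the $\sigma$-algebra generated by the eigenfunctions of $T$, and let $V=\bbE(\cdot\mid\mathcal K)$. By the Koopman--von Neumann theorem, $T^n\to0$ weakly on the kernel of $V$ along a set of density one. Any finitely many eigenvalues $\lambda$ satisfy $|\lambda^n-1|<\varepsilon$ on a set of $n$ of positive density. So $T^{n_k}\to V$ weakly for some $n_k\to\infty$, and Lemma \ref{L4} applies.

The bits are functions of the ergodic field $\xi$. By the proof of Theorem \ref{T1}b) and by Theorem \ref{T5}b), all of them are periodic. They form at most $m$ orbits, so they have a common period $\ell$ and finitely many joint values. By Theorem \ref{T4}c) they generate $\mathcal K$. Conditioned on an atom of $\mathcal K$, the field has the $\ell\bbZ$-invariant kernel in \eqref{cond}. It is weakly mixing under $T^\ell$, since eigenfunctions of $T^\ell$ are $\mathcal K$-measurable. By the first paragraph, with $m\ell$ in place of $m$, it is mixing of every multiplicity.

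If $K$ is reducible, there are finitely many infinite components, and the finite components together form a field that is mixing of every multiplicity. Let $\ell_0\bbZ$ be the group preserving an infinite component. This component is ergodic under $T^{\ell_0}$. Indeed, a non-constant invariant function $u$ of it would give the $T$-invariant function $\sum_{j=0}^{\ell_0-1}T^ju$, which is a sum of independent non-constant variables. We apply the irreducible case to each infinite component and take a common multiple $\ell$ of the periods.

Finally, if $T^\ell$ is ergodic, the mixture has a single term. Mixing of every multiplicity for $T^\ell$ implies the same for $T$.
\end{proof}

\section{The Continuous Case}

\begin{proof}[Proof of Theorem \ref{T3}]
By Hadamard's inequality the $n$-point correlation function is at most $n^{n/2}\|K\|_\infty^n$. So the number of particles in a bounded set has all exponential moments. It follows that $P$ is determined by its correlation functions and is translation invariant. It also follows that the constants and the sums $\sum\phi(x_1,\dots,x_n)$ over distinct particles, with $\phi$ continuous and compactly supported, span a dense subspace of every $L^p$, $p<\infty$.

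If $K$ has no cycle, then $P$ is a Poisson field and there is nothing to prove. Otherwise small perturbations of a cycle are cycles. For the restriction of $K$ to $\bbQ^d$, the component of 0 is then a subgroup containing all small rational vectors. So this restriction is irreducible.

\medskip
{\it Passing to the limit.} Take sequences $n_k^j\in\bbR^d$, $0\le j\le r$, with $n_k^0=0$ and $|n_k^i-n_k^j|\to\infty$ for $i\ne j$. Put $F=\bbR^d\times\{1,\dots,r\}$. By the Arzel\`a--Ascoli theorem, along a subsequence the limits $K^\sharp,B,C$ of \eqref{gauge}, with all $t_k^j=1$, exist locally uniformly. The kernels $B$ and $C$ are bounded and uniformly continuous, and $K^\sharp$ is continuous off the diagonal.

Place the configuration, shifted by $-n_k^j$, in the copy $\bbR^d\times\{j\}$. For a continuous compactly supported $\phi$ on $F^n$, let $\Sigma_k(\phi)$ be the sum of $\phi$ over distinct particles. These variables are bounded in every $L^p$, and we may assume that they have weak limits $V(\phi)$. Iterated limits, as in Lemma \ref{L3}, show that $\bbE\prod_aV(\phi_a)$ is the integral of $\prod_a\phi_a$ against the determinant in \eqref{exch}.

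Let $\phi$ approach the delta function at a tuple $S$ of distinct points. Since these determinants are continuous, $V(\phi)$ is Cauchy in $L^2$ and bounded in every $L^p$. The limits $\rho(S)$ satisfy \eqref{exch}, and they depend continuously on $S$ in $L^2$. Computing second moments gives $V(\phi)=\int\phi\rho$. Also $\rho(S+t)=T^t\rho(S)$.

\medskip
{\it Each copy lies in one class.} Suppose that some $\rho(S)$ is not constant. By continuity this happens for some $S$ with rational coordinates. By Lemma \ref{L2}, Theorem \ref{T4} applies to a union of copies $\bbQ^d\times\{j\}$. We claim that each of these copies lies in a single class.

If not, the copy contains sites $x,y$ of different classes with $C(x,y)=K(x-y)\ne0$. By translation invariance, no $f_x$ or $g_x$ vanishes on this copy, so $J(0)\ne0$ there. Since $J$ is continuous, $J(x-y)\ne0$ whenever $|x-y|$ is small. By Theorem \ref{T4}a) all nearby sites share a class, and the copy lies in one class after all.

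The bit $h$ of this class is a non-constant function invariant under $\bbQ^d$. The group $T^t$ is strongly continuous, so $h$ is invariant under $\bbR^d$.

\medskip
{\it Conclusion.} If $P$ is ergodic, all the $\rho(S)$, and hence all the $V(\phi)$, are therefore constant. For $u_0,\dots,u_r$ in the dense subspace above this gives
\[
\bbE\prod_{j=0}^rT^{n_k^j}u_j-\bbE u_0\cdot\bbE\prod_{j=1}^rT^{n_k^j}u_j\longrightarrow0
\]
along a subsequence of any given sequences. Induction on $r$ shows that $P$ is mixing of every multiplicity.

If $P$ is not ergodic, take $r=1$ and a sequence along which $T^{n_k}$ converges weakly to an operator $V$. This operator fixes all invariant functions, so some $\rho(S)$ is not constant. By \eqref{cond} and continuity, $\rho(S)=\det(K'+hJ)_S$ for all $S$, with a single invariant bit $h$. So the range of $V$ is spanned by 1 and $h$, and $P$ has exactly two ergodic components, $\{h=0\}$ and $\{h=1\}$. Since $\bbE(hf)=\bbE(h\,Vf)$ and $\bbE f=\bbE Vf$, these components have the kernels $K'$ and $K'+J$. Both kernels satisfy the assumptions of the theorem, so both components are mixing of every multiplicity.
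\end{proof}

\end{document}
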